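# Zero-Shot Composition of Atomic Reasoning Steps: Reversibility and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-Thought (CoT) models are expected to solve new problems by recombining steps that they have seen in isolation. Existing guarantees for such atomic data concern the execution of a given plan. We study the case in which the model must find the plan. It sees $N$ isolated steps that obey an unknown rule set from a class $\mathcal H$, with no target problem, complete solution or negative example. It is then frozen and must connect start states to goal states by valid steps.

We show that the minimax risk is $\beta\lambda K\ln|\mathcal H|/N$, up to a power of $\ln(\beta\lambda)$. Here $K$ measures how well the training steps cover some solution of the target task, $\lambda$ is the description length of a state, and $\beta$ is the cost of undoing a training step. One reasoner attains this rate on all tasks simultaneously. If steps cannot be undone, even two-step problems can require $\Omega(|\mathcal H|)$ examples. Reversibility helps through detours, and detours are necessary: restricting chains to length $\lambda^{1-\eta}$ raises the worst-case sample complexity from polynomial to $\exp(\lambda^{\eta\pm o(1)})$, on problems that have four-step solutions.

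## 1 Introduction

CoT reasoning [2] is valued largely because familiar steps can be assembled into solutions of unfamiliar problems. The in-distribution theory is well developed, and the sample complexity of learning from complete traces is known [3, 4, 5]. Much less is known when training contains only single steps.

Liang, Yuan and Zhou [1] formulate this as compositional out-of-distribution (OOD) generalization and bound the risk of a composed task by the sum of its step risks. In their model, the correct next step is a function of the current state. Their training pairs come from the step marginals of the target task, or from nearby distributions, and the first marginal already contains the target inputs. He et al. [6] allow several valid next steps, but each of them advances the solution. In both models, a predictor that makes no local mistake solves the problem.

Proving an identity, planning, and translating through intermediate languages do not work this way. Many steps are valid, and an isolated example does not say which goal it serves. The model has to choose a route. That choice creates its own distribution shift, because search can lead it to exactly those steps that it wrongly believes to be valid. We therefore ask:

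> *When can a model that has seen only isolated steps find valid solutions to problems it has never seen, and how much data and reasoning length does this take?*

**Contributions.** First, we determine the minimax risk of this problem, including its dependence on noise. The upper bound holds for every finite class and every training distribution, simultaneously over all target tasks. The lower bound shows that all of its factors are needed together.

Second, we prove a nearly tight exponential trade-off between the length of the generated chain and the number of training examples. Polynomial sample complexity can require chains almost as long as the description of a state, even when four steps solve every problem.

Third, we show that reversibility cannot be dropped, and we determine how far knowledge of the target can replace it. The table gives the noiseless rates, with $d=\ln|\mathcal H|$ and with powers of $\ln(\beta\lambda)$ and $\ln N$ omitted.

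| Knowledge of the target | Steps | Minimax risk | Theorem |
|---|---|---|---|
| None | Undo cost $\beta$ | $\beta\lambda Kd/N$ | 1, 2 |
| None | Arbitrary | Constant until $N=\Omega(\exp d)$ | 4 |
| One goal shared by all problems | Arbitrary | $K\sqrt{d/N}$ | 5 |
| A sample of unsolved problems | Arbitrary | $Kd/N$ | 6 |

The proofs rest on a connection with oblivious routing. A frozen reasoner must choose each route without knowing the task from which the problem was drawn, and it fails when its routes concentrate on a small set of steps.

## 2 Preliminaries

**Problem Setting.** Let $\mathcal Z$ be a finite set of at least two states, and let $\lambda=\ln|\mathcal Z|$. For a window of $m$ tokens from a vocabulary $\mathcal V$, as in [1], $\lambda=m\ln|\mathcal V|$.

A *step* is an ordered pair of distinct states, and a *rule set* $h$ is a set of steps. A *chain* from $s$ to $t$ is a sequence of consecutive steps leading from $s$ to $t$; it may be empty if $s=t$. It is *valid under* $h$ if all its steps lie in $h$.

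A *problem* is a pair $(s,t)$, and a *task* $\mathcal D$ is a distribution over problems. A *reasoner* $\pi$ maps each problem to a random chain from $s$ to $t$. For the true rule set $h^\star$, its risk and mean length are
$$
R_{\mathcal D}(\pi)=\Pr[\pi(s,t)\text{ is invalid under }h^\star],\qquad
\mathrm{Len}_{\mathcal D}(\pi)=\mathbb E\,|\pi(s,t)|,
$$
where $(s,t)\sim\mathcal D$ and $|\cdot|$ counts steps.

A *learner* knows a class $\mathcal H$ of rule sets, receives $N\ge2$ independent steps from an unknown distribution $Q$, and returns a reasoner. Unless stated otherwise, it receives no information about $\mathcal D$. An *instance* is a triple $(h^\star,Q,\mathcal D)$ satisfying Assumption 1 below.

**Notations.** We write $d=\ln|\mathcal H|$, $n=\lfloor N/2\rfloor$ and $[q]=\{1,\dots,q\}$. The law of $(v,u)$ for $(u,v)\sim Q$ is $Q^{\rm rev}$. The letters $c,C$ denote positive universal constants. In lower bounds, $\lambda$ and $d$ denote prescribed upper bounds on $\ln|\mathcal Z|$ and $\ln|\mathcal H|$.

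## 3 Theoretical Analysis: Zero-Shot Composition from Atomic Steps

We first give the generalization bound (Section 3.1), then show that it is tight (Section 3.2), and finally study the length of the chains (Section 3.3).

**Assumption 1 (Mostly Valid Examples).** The true rule set lies in $\mathcal H$, and $Q(h^\star)\ge1-\nu$ for a known noise level $\nu\in[0,1]$.

For a confidence parameter $\delta\in(0,1)$, our upper bounds use the one-step error level
$$
\epsilon=2\nu+\frac{4\,(d+\ln(4/\delta))}{n}.
$$

**Remark 1.** The assumption restricts which steps are valid, but not how the data source chooses among them. In particular, $Q$ need not be learnable. A class of VC dimension $v\ge1$ has $d\le2v\lambda$ by Sauer's lemma, so classes with real parameters are included.

**Definition 1 (Coverage).** The coverage $K_Q(\mathcal D)$ is the least $K$ for which some random chain with endpoint law $\mathcal D$ uses each step $e$ at most $KQ(e)$ times in expectation. It is infinite if no such $K$ exists.

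**Definition 2 (Undo Cost).** The undo cost of $Q$ is $\beta(Q)=K_Q(Q^{\rm rev})\in[1,\infty]$.

Coverage is a form of single-policy concentrability [23]. It asks only that one covered way of solving the task exists, and the learner is not told which. If $Q$ pools the step marginals of a $T$-step solver, as in [1], then $K_Q(\mathcal D)\le T$. Likewise, a step may be undone by a long chain unknown to the learner.

**Remark 2.** One distribution can cover many unrelated tasks. Consider a puzzle with $A$ moves, each permuting the states, where the inverse of a move is also a move. Let $Q$ apply a random move to a uniform state. Then $\beta(Q)=1$. Every word of $T$ moves, applied to a uniform start, defines a task with coverage at most $AT$. The reasoner sees only the two endpoints.

### 3.1 Generalization Bound via Random Trees

**Theorem 1 (Zero-Shot Composition).** Let $\alpha=24(1+2\lambda)$. There is a learner, depending only on $\mathcal H,\nu,\delta$, with the following property. Suppose Assumption 1 holds and $\beta=\beta(Q)<\infty$. With probability at least $1-\delta$, its output $\widehat\pi$ satisfies, for every task $\mathcal D$ simultaneously,
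$$
R_{\mathcal D}(\widehat\pi)\le9\alpha\beta\,K_Q(\mathcal D)\,\epsilon,
\qquad
\mathrm{Len}_{\mathcal D}(\widehat\pi)\le4\alpha\beta\,K_Q(\mathcal D).
$$

The proof is in Appendix A.2. The learner keeps weights on the plausible rule sets and prices each step by the weight of those that reject it. It embeds the resulting round-trip distances into a random tree and solves problems by following that tree.

The failure of a tree reasoner is bounded by a function that obeys the triangle inequality. It therefore suffices to make this function small on the training steps, viewed as one-step problems. The learner does so by increasing the weight of every rule set under which it would have failed. It never needs to observe whether it actually failed.

**Remark 3 (Implications of Theorem 1).** Call a class *reversible* if each of its rule sets is closed under reversing steps. The learner can then reverse each example with probability $1/2$, which gives $\beta=1$ and at most doubles the coverage. Without noise,
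$$
N=O\!\left(\frac{T\,m\ln|\mathcal V|\,\bigl(\ln|\mathcal H|+\ln(4/\delta)\bigr)}{\varepsilon}\right)
$$
isolated steps give risk at most $\varepsilon$ on every task of coverage $O(T)$. This includes tasks chosen after training. For comparison, learning a verifier that is sound and nearly complete from positive examples can take $\widetilde\Omega(|\mathcal H|)$ samples [13].

### 3.2 A Matching Lower Bound

**Theorem 2 (Minimax Lower Bound).** Let $\beta\ge1$, $\lambda\ge C$ and $L=\ln(\beta\lambda)$. Suppose that
$$
\lambda\ge CL^2,\qquad K\ge CL,\qquad CL\le d\le\exp(\lambda/4).
$$
There is a class with $\ln|\mathcal Z|\le\lambda$ and $\ln|\mathcal H|\le d$ for which the following holds. For every $N$, $\nu$ and learner, there is an instance with $\beta(Q)\le\beta$ and $K_Q(\mathcal D)\le K$ on which, with probability at least $1/16$,
$$
R_{\mathcal D}(\widehat\pi)\ge c\min\left\{1,\ \frac{\beta\lambda K}{L^4}\left(\nu+\frac dN\right)\right\}.
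$$
Every problem of this instance has a valid solution of at most four steps.

**Remark 4 (Tightness of Theorem 1).** At fixed confidence, Theorems 1 and 2 agree up to $O(L^4)$. In particular, the dependence on the context length is intrinsic. With reversible rules and no noise, a large state space makes composition harder even though the one-step error $\epsilon$ does not depend on its size. The proof is in Appendix B.3.

### 3.3 Chain Length versus Sample Size

The length bound in Theorem 1 also contains a factor $\lambda$. It can be reduced, but only at an exponential price.

**Theorem 3 (Length–Data Trade-off).**

(a) Let $g\ge1$ and $B=1+\lceil\exp(2\lambda/g)\ln\alpha\rceil$. On the event of Theorem 1, the same training yields a reasoner $\widehat\pi_g$ such that, for every task,
$$
R_{\mathcal D}(\widehat\pi_g)\le9B\alpha\beta K_Q(\mathcal D)\epsilon,
\qquad
\mathrm{Len}_{\mathcal D}(\widehat\pi_g)\le100\,g\beta K_Q(\mathcal D).
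$$

(b) Let $\lambda\ge C$, and let $g$ be an integer with $1\le g\le c\lambda/\ln\lambda$. There is a reversible class with $\ln|\mathcal Z|\le\lambda$ and $\ln|\mathcal H|\le\lambda$ such that every learner with
$$
N\le\exp\left(\frac{c\lambda}{g\ln\lambda}\right)
$$
has a noiseless instance on which its chain is invalid or longer than $g$ with probability at least $3/8$. The probability is over training and testing. The instance has $\beta(Q)=1$, coverage at most $C\ln\lambda$, and four-step solutions.

**Remark 5 (Implications of Theorem 3).** Fix $\eta\in(0,1)$ and consider the parameters of part (b). With a budget of $\lambda^{1-\eta}$ steps, the worst-case sample complexity for a small constant risk is $\exp(\lambda^{\eta\pm o(1)})$. With $O(\lambda\ln\lambda)$ steps, it is polynomial in $\lambda$. The learners here have unlimited computation, so this benefit of long reasoning is purely statistical.

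## 4 Specific Analysis: Results for Irreversible Steps

### 4.1 Main Theoretical Results

We now allow $\beta(Q)=\infty$. The guarantee then fails already for two hops, the case used as the motivating example in [1].

**Theorem 4 (Two Irreversible Steps).** For every $q\ge2$ there is a class with $|\mathcal H|=2q$ and $|\mathcal Z|=4q^2$ such that every learner with $N\le|\mathcal H|/4$ has expected risk at least $1/4$ on some noiseless instance. The instance has coverage at most $4$ and two-step solutions.

Two kinds of information about the target restore learnability. The first is a common goal, such as the state in which no proof obligations remain.

**Theorem 5 (One Goal).** Fix a state $t_\star$, and suppose Assumption 1 holds and $\epsilon\le1$. There is a learner that, with probability at least $1-\delta$, satisfies
$$
R_{\mathcal D}(\widehat\pi)\le5K_Q(\mathcal D)\sqrt\epsilon
$$
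for all tasks whose goal is always $t_\star$.

Conversely, let $K\ge1$ and $\ln(3N)\le d\le N$. There is a class with $\ln|\mathcal H|\le d$ such that every learner has a noiseless one-goal instance of coverage at most $K$ on which, with probability at least $1/16$,
$$
R_{\mathcal D}(\widehat\pi)\ge c\min\left\{1,\ K\sqrt{\frac{d}{N\ln(3N)}}\right\}.
$$

The second is a sample of target problems without their solutions. This result is a direct adaptation of apprenticeship learning [8, 9], and we include it as a baseline.

**Theorem 6 (Unsolved Target Problems).** Under Assumption 1, there is a learner that also receives $n$ independent problems from $\mathcal D$ and achieves $R_{\mathcal D}(\widehat\pi)\le(4K_Q(\mathcal D)+1)\epsilon$ with probability at least $1-\delta$.

Conversely, for $K,d\ge1$ there is a class with $\ln|\mathcal H|\le d$ such that every learner, even one that knows $\mathcal D$, has risk at least $c\min\{1,K(\nu+d/N)\}$ with probability at least $1/16$ on some instance of coverage at most $K$.

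### 4.2 Discussion of the Bounds

**Why undoing helps.** In Theorem 4, each problem has two candidate routes. Across the task, the correct routes are spread evenly, while the wrong ones pass through a small set of invalid steps. A single problem does not reveal which route is which.

Now make every step of that class reversible. A reasoner can go from its start to a random goal, back to a random start, and then to the true goal. This six-step chain fails with probability at most $3/q$, by the random-waypoint idea of Valiant and Brebner [16]. The lower bound still applies to two-step outputs. Hence fitting one rule set from the class and returning its shortest solution fails even when the rules are reversible.

**Theoretical context.** Räcke [7] proved that an undirected network with known capacities has an oblivious routing with logarithmic congestion overhead. We take from that work the principle that a tree routing need only be tested on the edges. Here neither the graph nor the capacities are known, and the sample may touch an exponentially small part of the graph. We handle this by reweighting rule sets, with an update that follows Syed and Schapire [8] and Joshi et al. [9].

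The classical logarithmic lower bound for routing [14] uses a grid, with distances polynomial in the number of states. Theorem 2 needs constant risk on four-step problems, and we obtain it from a different construction based on tensor products. The hard graph in Theorem 5 is that of Azar et al. [15].

## 5 Further Related Work

**Learning CoT and composition.** The analyses in [3, 4, 5, 9] use complete demonstrations on the test distribution. Abedsoltan et al. [20] study transfer within an autoregressively structured task family. Rajaraman et al. [21] study interactive curricula for simulating semiautomata. Stern and Juba [19] learn conservative action models from complete plans. Xue et al. [22] find that longer reasoning can improve OOD performance under outcome supervision; Theorem 3 concerns atomic supervision and gives a lower bound against every learner.

**Routing and embeddings.** Our trees are built from the random partitions of [12], following Fakcharoenphol, Rao and Talwar [10] and Mendel and Naor [11]. Directed networks are known to be hard for oblivious routing [15, 17]. Ghaffari, Haeupler and Zuzic [18] control path length and congestion together in a known undirected network.

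## 6 Conclusion and Future Work

Isolated steps suffice for zero-shot composition when they cover a solution and can be undone at moderate cost. Compared with training on unsolved target problems, the price is a factor of about $\beta\lambda$ in data, together with longer chains. Coverage alone is insufficient even for two steps.

**Limitations & Future Work.** The results are statistical: our learner enumerates states and rule sets, and we make no claim that gradient training finds it. The lower bounds are worst-case over classes. Our risk concerns the validity of the whole chain, whereas [1] measures the loss on the final answer. It remains open to remove the factor $L^4$ and to find efficient learners for structured classes.

## References

[1] N.-J. Liang, X.-T. Yuan, P. Zhou. Understanding the out-of-distribution generalization of chain-of-thought reasoning in LLMs. arXiv:2611.06438, 2026.

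[2] J. Wei et al. Chain-of-thought prompting elicits reasoning in large language models. NeurIPS, 2022.

[3] N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.

[4] S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

[5] Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.

[6] Y. He, Y. Li, Y. Wang, E. Vitercik. Compositional reasoning in language models under reinforcement learning post-training. arXiv:2609.19465, 2026.

[7] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC, 2008.

[8] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[9] N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

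[10] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci., 2004.

[11] M. Mendel, A. Naor. Ramsey partitions and proximity data structures. J. Eur. Math. Soc., 2007.

[12] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.

[13] M.-F. Balcan, A. Blum, Z. Li, D. Sharma. On learning verifiers and implications to chain-of-thought reasoning. arXiv:2505.22650, 2025.

[14] Y. Bartal, S. Leonardi. On-line routing in all-optical networks. Theor. Comput. Sci., 1999.

[15] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, H. Räcke. Optimal oblivious routing in polynomial time. STOC, 2003.

[16] L. Valiant, G. Brebner. Universal schemes for parallel communication. STOC, 1981.

[17] A. Ene, G. Miller, J. Pachocki, A. Sidford. Routing under balance. STOC, 2016.

[18] M. Ghaffari, B. Haeupler, G. Zuzic. Hop-constrained oblivious routing. STOC, 2021.

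[19] R. Stern, B. Juba. Efficient, safe, and probably approximately complete learning of action models. IJCAI, 2017.

[20] A. Abedsoltan et al. Task generalization with autoregressive compositional structure. arXiv:2502.08991, 2025.

[21] N. Rajaraman et al. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026.

[22] Y. Xue, A. Zhang, J. Huang, A. Sahai, B. Mirzasoleiman. Beyond what seems necessary: Hidden gains from scaling training-time reasoning length under outcome supervision. arXiv:2602.00927, 2026.

[23] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.

## Appendix A: Proofs of the Upper Bounds

### A.1 Technical Preliminaries

Put $\Lambda=d+\ln(4/\delta)$, so that $\epsilon=2\nu+4\Lambda/n$. Tasks of infinite coverage need no argument.

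**Lemma 7 (Transfer).** Let $f:\mathcal Z^2\to[0,\infty)$ satisfy $f(u,u)=0$ and $f(u,w)\le f(u,v)+f(v,w)$. Then $\mathbb E_{\mathcal D}f\le K_Q(\mathcal D)\,\mathbb E_Qf$ for every task of finite coverage.

*Proof.* Bound $f(s,t)$ by the sum of $f$ over the steps of the chain in Definition 1, and take expectations. ∎

Let $X_h$ count the steps outside $h$ among the first $n$ examples, and set
$$
\mathcal H_0=\{h\in\mathcal H:2^{X_h}\le\exp(n\nu+\Lambda)\}.
$$
If $\mathcal H_0$ is empty, the learner returns an arbitrary reasoner.

**Lemma 8 (Filtering).** With probability at least $1-\delta/2$, we have $h^\star\in\mathcal H_0$, and $Q(h)\ge1-\epsilon$ for all $h\in\mathcal H_0$.

*Proof.* With $q_h=1-Q(h)$, we have $\mathbb E2^{X_h}\le\exp(nq_h)$ and $\mathbb E2^{-X_h}\le\exp(-nq_h/2)$. By Markov's inequality, $h^\star\notin\mathcal H_0$ has probability at most $\exp(-\Lambda)\le\delta/4$. If $q_h>\epsilon$, then $h\in\mathcal H_0$ has probability at most
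$$
\exp(n\nu+\Lambda-n\epsilon/2)=\exp(-\Lambda)=\frac{\delta}{4|\mathcal H|}.
$$
A union bound finishes the proof. ∎

For the rest of Appendix A, fix the first $n$ examples and assume this event.

**Lemma 9 (Reweighting).** Let $x_1,\dots,x_n$ be fresh independent draws from a law $P$. Suppose each distribution $p$ on $\mathcal H_0$ is assigned a loss $\ell_p(h,x)\in[0,1]$ with $\mathbb E_{h\sim p,\,x\sim P}\,\ell_p(h,x)\le b$. Define
$$
w_1\equiv1,\qquad p_i\propto w_i,\qquad w_{i+1}(h)=w_i(h)\bigl(1+\ell_{p_i}(h,x_i)\bigr).
$$
Then, with probability at least $1-\delta/2$,
$$
\frac1n\sum_{i=1}^n\mathbb E_{x\sim P}\,\ell_{p_i}(h^\star,x)\le2b+\epsilon .
$$

*Proof.* In each round, the total weight grows by a factor of at most $1+b$ in conditional expectation. Markov's inequality gives $\ln w_{n+1}(h^\star)\le nb+\Lambda$, except with probability $\delta/4$.

Let $Y_i=\mathbb E_{x\sim P}\ell_{p_i}(h^\star,x)$, which is determined by $x_1,\dots,x_{i-1}$. Since $1/(1+y)\le1-y/2$ on $[0,1]$, the conditional mean of $1/(1+\ell_{p_i}(h^\star,x_i))$ is at most $\exp(-Y_i/2)$. Hence
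$$
\mathbb E\left[\frac{\exp(\sum_iY_i/2)}{w_{n+1}(h^\star)}\right]\le1.
$$
Except with probability $\delta/4$, this gives $\sum_iY_i/2\le\ln w_{n+1}(h^\star)+\Lambda$. Together, the two bounds give $\frac1n\sum_iY_i\le2b+4\Lambda/n$. ∎

Given a metric $\rho$ on $\mathcal Z$, a *labelled tree* $\tau$ is a finite tree whose nodes are labelled by states, with a designated leaf labelled $u$ for each state $u$. The length of an edge is the $\rho$-distance between its labels. We write $\rho_\tau(u,v)$ for the length of the path between the leaves of $u$ and $v$. The next lemma combines the ideas of [10, 11]. We prove it because we need both conclusions for the same distribution.

**Lemma 10 (Random Trees).** There is a distribution over labelled trees such that, for all $u,v$ and $g\ge1$,
$$
\mathbb E\rho_\tau(u,v)\le\alpha\rho(u,v),\qquad
\Pr[\rho_\tau(u,v)\le24g\rho(u,v)]\ge\exp(-2\lambda/g).
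$$

*Proof.* Choose integers $j_-<j_+$ with $2^{j_-+1}$ below the smallest positive distance and $2^{j_+}$ at least the diameter. Independently for each $j_-\le j\le j_+$, draw $r_j$ uniformly from $[2^j,2^{j+1}]$ and draw a uniform ordering of $\mathcal Z$. Let $\sigma_j(u)$ be the first state of the closed ball $\mathrm{Ball}(u,r_j)$ in this ordering.

The nodes at level $j$ are the tuples $(\sigma_j(u),\dots,\sigma_{j_+}(u))$. A node is labelled by its first entry, and its parent is obtained by deleting that entry. This is a labelled tree because $\sigma_{j_-}$ is the identity and $\sigma_{j_+}$ is constant.

Fix $u\ne v$, put $\Delta=\rho(u,v)$, and let $J$ be the largest $j$ with $\sigma_j(u)\ne\sigma_j(v)$. An edge from level $j$ to level $j+1$ has length at most $6\cdot2^j$, so $\rho_\tau(u,v)\le24\cdot2^J$.

Suppose $2^j\ge\Delta$. If the first state of $\mathrm{Ball}(u,r_j+\Delta)$ lies in $\mathrm{Ball}(u,r_j-\Delta)$, then $\sigma_j(u)=\sigma_j(v)$. With $G(r)=\ln|\mathrm{Ball}(u,r)|$, Jensen's inequality gives
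$$
\Pr[\sigma_j(u)=\sigma_j(v)]\ge\exp(-a_j),\qquad
a_j=2^{-j}\int_{2^j}^{2^{j+1}}\bigl(G(r+\Delta)-G(r-\Delta)\bigr)\,dr.
$$
Since $G$ is nondecreasing with values in $[0,\lambda]$,
$$
\sum_{j:\,2^j\ge\Delta}2^ja_j\le\int_\Delta^\infty\bigl(G(r+\Delta)-G(r-\Delta)\bigr)\,dr\le2\Delta\lambda.
$$
Using $1-\exp(-a_j)\le a_j$, we get $\mathbb E2^J\le\Delta(1+2\lambda)$, which proves the first claim. By independence, $u$ and $v$ agree at every level with $2^j\ge g\Delta$ with probability at least $\exp(-2\lambda/g)$. On that event $2^J<g\Delta$, which proves the second. ∎

For a distribution $p$ on $\mathcal H_0$, give every possible step $e$ the cost $\epsilon+p\{h:e\notin h\}$. Let $\gamma_p(u,v)$ be a cheapest chain from $u$ to $v$, with a fixed rule for ties, and let $f_p(u,v)$ be its cost. Then $f_p$ satisfies the hypotheses of Lemma 7, and
$$
\Pr_{h\sim p}[\gamma_p(u,v)\text{ is invalid under }h]\le f_p(u,v),\qquad
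|\gamma_p(u,v)|\le\frac{f_p(u,v)}{\epsilon},\qquad
\mathbb E_Qf_p\le2\epsilon. \tag{1}
$$
The first inequality is a union bound. The last follows from Lemma 8, because a single step is itself a chain.

### A.2 Proof of Theorem 1 (Zero-Shot Composition)

The round-trip cost $\rho_p(u,v)=f_p(u,v)+f_p(v,u)$ is a metric. Applying Lemma 7 to the task $Q^{\rm rev}$ and using (1) gives
$$
\mathbb E_Q\rho_p\le(1+\beta)\,\mathbb E_Qf_p\le4\beta\epsilon. \tag{2}
$$

Let $\mathcal T_p$ be the distribution of Lemma 10 for $\rho_p$. Given a tree $\tau$ from it, solve $(s,t)$ by following the tree path from the leaf of $s$ to the leaf of $t$. Whenever the path moves from label $x$ to label $y$, append the chain $\gamma_p(x,y)$. Call the result the *tree chain*.

Call an edge with labels $x,y$ *broken under* $h$ if $\gamma_p(x,y)$ or $\gamma_p(y,x)$ is invalid under $h$. Define
$$
\ell_p(h,(s,t))=\Pr_{\tau\sim\mathcal T_p}[\text{the tree path from }s\text{ to }t\text{ contains an edge broken under }h].
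$$
This loss has three properties.

1. It bounds the probability that the tree chain is invalid under $h$.
2. For fixed $h$, it satisfies the hypotheses of Lemma 7. Indeed, the tree path from $u$ to $w$ lies in the union of the paths from $u$ to $v$ and from $v$ to $w$.
3. By (1), an edge is broken under $h\sim p$ with probability at most its length. Lemma 10 therefore gives $\mathbb E_{h\sim p}\ell_p(h,(u,v))\le\alpha\rho_p(u,v)$.

The learner runs the update of Lemma 9 on the next $n$ examples. The reasoner $\widehat\pi$ draws $i$ uniformly from $[n]$, draws $\tau\sim\mathcal T_{p_i}$, and returns the tree chain. Neither uses $Q$ or $\beta$.

By property 3 and (2), Lemma 9 applies with $P=Q$ and $b=4\alpha\beta\epsilon$. With overall probability at least $1-\delta$,
$$
\frac1n\sum_i\mathbb E_Q\,\ell_{p_i}(h^\star,\cdot)\le9\alpha\beta\epsilon .
$$
This event does not involve any task. On it, properties 1 and 2 and Lemma 7 give, for every $\mathcal D$,
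$$
R_{\mathcal D}(\widehat\pi)\le\frac1n\sum_i\mathbb E_{\mathcal D}\,\ell_{p_i}(h^\star,\cdot)\le9\alpha\beta K_Q(\mathcal D)\epsilon.
$$

By (1), a tree chain has at most $\rho_\tau(s,t)/\epsilon$ steps. Lemma 7 and (2) give
$$
\mathbb E_{\mathcal D}\rho_p\le4\beta K_Q(\mathcal D)\epsilon\quad\text{for every }p. \tag{3}
$$
The length bound now follows from Lemma 10. ∎

### A.3 Proof of Theorem 3(a)

Draw $i$ as before, draw $B$ independent trees from $\mathcal T_{p_i}$, and return the shortest of their chains. A union bound gives the risk estimate.

Write $\rho=\rho_{p_i}(s,t)$ and let $Z_b=\rho_{\tau_b}(s,t)$. Then
$$
\min_bZ_b\le24g\rho+Z_1\,\mathbf 1\{Z_b>24g\rho\text{ for all }b\ge2\}.
$$
By Lemma 10 and the choice of $B$, the indicator has mean at most $1/\alpha$. It is independent of $Z_1$, so $\mathbb E\min_bZ_b\le25g\rho$. Divide by $\epsilon$ and apply (3). ∎

### A.4 Proof of the Upper Bounds in Theorems 5 and 6

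In both cases, the reasoner draws $i$ uniformly and returns $\gamma_{p_i}(s,t)$. Only the loss used in Lemma 9 differs. Write $K=K_Q(\mathcal D)$. Lemma 7 and (1) give $\mathbb E_{\mathcal D}f_p\le2K\epsilon$ for every $p$.

For Theorem 6, take $P=\mathcal D$, and let $\ell_p(h,(s,t))$ indicate that $\gamma_p(s,t)$ is invalid under $h$. Lemma 9 with $b=2K\epsilon$ gives the claim.

For Theorem 5, take $P=Q$ and
$$
\ell_p(h,(u,v))=\mathbf 1\{f_p(u,t_\star)\le\sqrt\epsilon\ \text{ and }\ \gamma_p(u,t_\star)\text{ is invalid under }h\}.
$$
By (1), Lemma 9 applies with $b=\sqrt\epsilon$. Every chain from $s\ne t_\star$ to $t_\star$ uses a step out of $s$, so $\mathcal D(s,t_\star)\le K\sum_vQ(s,v)$. Failures with $f_{p_i}(s,t_\star)\le\sqrt\epsilon$ therefore have probability at most $K(2\sqrt\epsilon+\epsilon)$. By Markov's inequality, the event $f_{p_i}(s,t_\star)>\sqrt\epsilon$ has probability at most $2K\sqrt\epsilon$. The sum is at most $5K\sqrt\epsilon$. ∎

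## Appendix B: Proofs of the Lower Bounds

### B.1 From Routing Obstructions to Sample Lower Bounds

A *$(\kappa,K_0,\beta)$-gadget* consists of a state set $\mathcal Z_0$, a step distribution $Q_0$, and a finite family $(h_\theta,\mathcal D_\theta)_{\theta\in\Theta}$ with the following properties. We allow $\beta=\infty$.

- **(G1)** For every $\theta$, $Q_0(h_\theta)$ is positive and at least $1-\kappa$.
- **(G2)** For both $Q=Q_0$ and $Q=Q_\theta:=Q_0(\cdot\mid h_\theta)$, we have $K_Q(\mathcal D_\theta)\le K_0$ and $\beta(Q)\le\beta$.
- **(G3)** If $\theta$ is uniform and the problem is drawn from $\mathcal D_\theta$, every reasoner independent of $\theta$ returns a chain invalid under $h_\theta$ with probability at least $1/4$.

By (G1), the total variation distance between $Q_\theta$ and $Q_0$ is at most $\kappa$.

**Lemma 11 (Direct Sum).** Given a gadget and an integer $M\ge1$, there is a class of at most $|\Theta|^M$ rule sets on $M|\mathcal Z_0|+2$ states with the following property. For every $K\ge1$, $N$, $\nu$ and learner, there is an instance with $\beta(Q)\le\beta$ and $K_Q(\mathcal D)\le K$ on which, with probability at least $1/16$, the risk is at least $\omega/16$, where
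$$
\omega=\min\left\{1,\frac{K\mu}{K_0}\right\},\qquad
\mu=\min\left\{1,\frac1\kappa\max\left\{\nu,\frac M{8N}\right\}\right\}.
$$

*Proof.* Take $M$ disjoint copies of the gadget, with independent uniform parameters $\theta_1,\dots,\theta_M$. Add two states joined by two opposite steps that are always valid. The remaining valid steps are those of $h_{\theta_j}$ in each copy $j$.

The task puts mass $\omega/M$ on $\mathcal D_{\theta_j}$ in copy $j$, and its remaining mass on a trivial problem $(z,z)$. The distribution $Q$ puts mass $\mu/M$ on each copy and splits the rest equally between the two extra steps. Within copy $j$, it follows $Q_0$ if $\nu>M/(8N)$, and $Q_{\theta_j}$ otherwise.

In the first case the noise is at most $\mu\kappa\le\nu$, and in the second it is zero. By (G2), $\beta(Q)\le\beta$ and $K_Q(\mathcal D)\le\omega K_0/\mu\le K$.

Fix $j$. In the first case the sample is independent of $\theta_j$. In the second, replacing $Q_{\theta_j}$ by $Q_0$ makes it independent of $\theta_j$ and changes its law by at most $N\mu\kappa/M\le1/8$ in total variation. A chain that leaves its copy is invalid. So (G3) shows that the expected failure probability on copy $j$ is at least $1/8$.

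For some fixed parameters, the average failure probability over the copies thus has mean at least $1/8$. It lies in $[0,1]$, so it is at least $1/16$ with probability at least $1/16$. The risk is at least $\omega$ times this average. ∎

### B.2 A Construction That Forces Long Detours

**Proposition 12.** Let $g\ge1$ and $q\ge2$ be integers, let $1\le\beta<\infty$, and put
$$
r=\lceil16\ln q\rceil,\qquad k=2\lceil\log_2(4g(r+1))\rceil.
$$
There is a $\bigl(\frac1q+\frac8{g\beta},\,48k,\,\beta\bigr)$-gadget with $\ln|\mathcal Z_0|=O(gk\ln q)$ and $\ln|\Theta|=O(\ln(gq))$. Every problem of $\mathcal D_\theta$ has a solution of at most four steps that is valid under $h_\theta$.

*Proof.*

**Step 1: Offsets.** Choose $\xi_1,\dots,\xi_q\in\{\pm1\}^r$ with $|\langle\xi_a,\xi_{a'}\rangle|\le r/2$ for $a\ne a'$. Such vectors exist because, by Hoeffding's inequality, a random pair violates this with probability at most $2\exp(-r/8)\le2/q^2$. For $\mathbf a\in[q]^k$, put
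$$
y_{\mathbf a}=\xi_{a_1}\otimes\dots\otimes\xi_{a_k}\in\mathbb Z^{r^k}.
$$

A *pattern* is a word $w\in([q]\cup\{*\})^k$ with exactly one star. For $b\in\{-r-1,\dots,r+1\}^r$, the *offset* $y_{w,b}$ is the tensor product with factor $b$ at the star and factor $\xi_{w_i}$ at every other position $i$. There are
$$
F=kq^{k-1}(2r+3)^r
$$
pairs $(w,b)$. The offsets are closed under negation and include $0$ and every $y_{\mathbf a}$. If $w$ differs from $\mathbf a$ in $u$ unstarred positions, then
$$
|\langle y_{\mathbf a},y_{w,b}\rangle|\le(r+1)\,r^k\,2^{-u}. \tag{4}
$$

**Step 2: A finite quotient.** Choose a prime $P$ with $F^{2g+1}<P\le2F^{2g+1}$. The entries of a sum of $2g+1$ offsets have absolute value at most $(2g+1)(r+1)<P$. A uniformly random linear form modulo $P$ therefore vanishes on a given nonzero such sum with probability $1/P$. There are fewer than $P$ sums. Hence there is a homomorphism $\varphi:\mathbb Z^{r^k}\to\mathbb Z_P$ such that
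$$
\varphi(y)\ne0\quad\text{for every nonzero sum }y\text{ of at most }2g+1\text{ offsets}. \tag{5}
$$

**Step 3: States and steps.** Take three layers of states: starts $(\mathrm{in},x)$, hubs $(w,x)$ and goals $(\mathrm{out},x)$, with $x\in\mathbb Z_P$. For every $(w,x,b)$, create two directed *links*,
$$
(\mathrm{in},x+\varphi(y_{w,b}))\to(w,x),\qquad
(w,x)\to(\mathrm{out},x+\varphi(y_{w,b})).
$$
They are distinct by (5), so the link set $E$ has size $2FP$.

Each link $u\to v$ is implemented by:

- a direct step $(u,v)$ of weight $\beta-1$, omitted if $\beta=1$;
- two new *relay* states, numbered $0$ and $1$, each joined to $u$ and to $v$ in both directions by steps of weight $1$.

A link has total weight $\beta+7$. Let $Q_0$ be proportional to the weights. The number of states is at most $6FP\le12F^{2g+2}$. Since $r=O(\ln q)$ and $\ln(2r+3)\le k$, we have $\ln F=O(k\ln q)$. This gives the bound on $|\mathcal Z_0|$.

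**Step 4: Rule sets.** Put $I=\lceil30g\ln|E|\rceil$. There are sets $E_1,\dots,E_I\subseteq E$, each of size at most $2|E|/g$, such that every set of $g$ links meets at least half of them.

To see this, form each $E_j$ from $\lceil|E|/g\rceil$ independent uniform links. It meets a fixed set of $g$ links with probability at least $1-\exp(-1)>0.63$. By Hoeffding's inequality, fewer than half of the sets do so with probability at most $\exp(-0.0338\,I)<|E|^{-g}$. A union bound over the sets of $g$ links proves existence.

Let $\Theta=[k]\times[q]\times[I]\times\{0,1\}$, so that $\ln|\Theta|=O(\ln(gq))$. For $\theta=(i,a,j,\sigma)$, obtain $h_\theta$ from the support of $Q_0$ by two deletions:

1. Delete all steps of every link whose hub has $w_i=a$.
2. Delete the four steps at relay $\sigma$ of every link in $E_j$.

The first removes mass at most $1/q$. The second removes mass at most $\frac2g\cdot\frac4{\beta+7}$. Some steps survive at the hubs with $w_i=*$. This proves (G1).

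**Step 5: Tasks, coverage and undo cost.** To sample from $\mathcal D_\theta$, draw $x$ uniformly from $\mathbb Z_P$ and $\mathbf a$ uniformly subject to $a_i=a$. The problem is
$$
\bigl((\mathrm{in},x),\ (\mathrm{out},x+\varphi(y_{\mathbf a}))\bigr).
$$

To solve it, let $w$ be $\mathbf a$ with position $i$ starred, and draw $b$ uniformly from $\{-r,\dots,r\}^r$. Pass through the hub $(w,x-\varphi(y_{w,b}))$. The outgoing link exists because $y_{w,b}+y_{\mathbf a}=y_{w,b+\xi_a}$. Cross each link directly with probability $1-1/\beta$, and otherwise through relay $1-\sigma$. This chain is valid under $h_\theta$ and has at most four steps.

Since $\bigl(\frac{2r+3}{2r+1}\bigr)^r\le3$, each link is used with probability at most
$$
\frac1{q^{k-1}P(2r+1)^r}\le\frac{6k}{|E|}.
$$
Each step $e$ is therefore used with probability at most $6k\frac{\beta+7}\beta Q_0(e)\le48kQ_0(e)$. The same bound holds for $Q_\theta$, which dominates $Q_0$ on $h_\theta$.

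Undo a relay step by its reverse, and undo a direct step by returning through relay $1-\sigma$. If the original step survives in $h_\theta$, so does its undoing chain. Each relay step then carries weight at most $1+(\beta-1)=\beta$. This proves (G2) for both distributions.

**Step 6: Hardness.** For uniform $\theta$, the pair $(x,\mathbf a)$ is independent of $(i,j,\sigma)$, and $a=a_i$. Fix $(x,\mathbf a)$ and the reasoner's chain. The triple $(i,j,\sigma)$ is still uniform.

We may assume that the chain lies in the support of $Q_0$, since it is otherwise invalid. We may also erase loops, since this only removes steps. The chain then crosses a sequence of distinct links, with exactly two more forward crossings than backward crossings.

*Case A: there are at least $g$ backward crossings.* Each of them uses a relay. For at least half of the values of $j$, one of these links lies in $E_j$. The bit $\sigma$ then matches its relay with probability $1/2$. The chain is invalid with probability at least $1/4$.

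*Case B: the chain crosses at most $2g$ links.* This covers all remaining chains. Each crossing changes the $\mathbb Z_P$-coordinate by $\pm\varphi(y_{w,b})$, where $w$ is the pattern of that link's hub. By (5), the resulting identity modulo $P$ also holds over the integers:
$$
y_{\mathbf a}=\sum_{\text{crossings}}\pm\,y_{w,b}.
$$
Take the inner product with $y_{\mathbf a}$. Some crossing has $|\langle y_{\mathbf a},y_{w,b}\rangle|\ge r^k/(2g)$. By (4), its pattern satisfies $2^u\le2g(r+1)$, and hence $u+1\le k/2$. This pattern agrees with $\mathbf a$ in at least $k/2$ positions. Whenever $i$ is one of them, the link is deleted. The chain is invalid with probability at least $1/2$.

This proves (G3). ∎

**What the construction shows.** A short chain must pass through a hub that resembles the problem, and such a hub is probably forbidden. A long chain can avoid those hubs, but it must take many backward steps, which the data cover less well. This conflict makes the factors $\lambda$ and $\beta$ multiply.

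### B.3 Proof of Theorem 2 (Minimax Lower Bound)

Apply Proposition 12 with $q=\lceil\beta\lambda\rceil$ and $g=\lfloor c_1\lambda/L^2\rfloor$. Then $k$, $\ln q$ and $\ln|\Theta|$ are all $O(L)$. Choose the constant $c_1\le1$ small enough that $\ln|\mathcal Z_0|\le\lambda/2$.

For $C$ large enough, the hypotheses give $g=\Omega(\lambda/L^2)$, $K_0=48k\le K$, and
$$
M:=\lfloor d/\ln|\Theta|\rfloor=\Omega(d/L),
$$
with $g,M\ge1$. Since $q\ge g\beta$, we may take $\kappa=9/(g\beta)$.

The class of Lemma 11 has $\ln|\mathcal H|\le d$ and at most $\exp(3\lambda/4)+2\le\exp\lambda$ states. Finally,
$$
\omega=\min\left\{1,\ \frac{Kg\beta}{9K_0}\max\left\{\nu,\frac M{8N}\right\}\right\}
\ge c\min\left\{1,\ \frac{\beta\lambda K}{L^4}\left(\nu+\frac dN\right)\right\}.
$$
Lemma 11 gives the claim. ∎

### B.4 Proof of Theorem 3(b)

Put $X=\lambda/(g\ln\lambda)\ge1/c$. Use the construction of Proposition 12 with $\beta=1$ and $q=\lfloor\exp(c_2X)\rfloor$, omitting the second deletion. The class is reversible and has at most $kq\le|\mathcal Z_0|$ members. Properties (G1) and (G2) hold with $\kappa=1/q$.

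Here $k=O(\ln\lambda)$, so $\ln|\mathcal Z_0|\le\lambda$ for a small constant $c_2$. Taking $c$ small in terms of $c_2$ ensures $q\ge8\exp(cX)\ge8N$.

A chain of at most $g$ steps falls under Case B, which used only the first deletion. So a reasoner independent of $\theta$ returns a chain that is invalid or longer than $g$ with probability at least $1/2$. Training on $Q_\theta$ instead of $Q_0$ changes this probability by at most $N/q\le1/8$. Some $\theta$ therefore gives probability at least $3/8$. ∎

### B.5 Proof of Theorem 4 (Two Irreversible Steps)

All coordinates lie in $\mathbb Z_q$. Take starts $\mathrm S(a,b)$, goals $\mathrm G(a',b')$, and middle states $\mathrm A(a,a')$ and $\mathrm B(b,b')$. Let $Q_0$ be uniform on the $4q^3$ steps
$$
\mathrm S(a,b)\to\mathrm A(a,a')\to\mathrm G(a',b'),\qquad
\mathrm S(a,b)\to\mathrm B(b,b')\to\mathrm G(a',b').
$$

For $\theta=(\mathrm A,x)$, the rule set $h_\theta$ consists of these steps except those at the states $\mathrm A(a,a+x)$. The task $\mathcal D_\theta$ is uniform on the problems with $a'-a=x$. Define $\theta=(\mathrm B,x)$ in the same way, using $b'-b=x$.

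Each rule set omits mass $1/(2q)$. Under $\mathcal D_{(\mathrm A,x)}$, the route through $\mathrm B$ is valid, and both $(a,b,b')$ and $(b,b',a')$ are uniform. Each of its steps is thus used with probability $q^{-3}$. The coverage under $Q_\theta$ is therefore at most $4$, and the other case is symmetric.

For uniform $\theta$, a problem leaves two equally likely parameters, $(\mathrm A,a'-a)$ and $(\mathrm B,b'-b)$. Each invalidates one of the two available routes. A reasoner independent of $\theta$ fails with probability at least $1/2$. Training on $Q_\theta$ instead of $Q_0$ reduces this by at most $N/(2q)\le1/4$. ∎

### B.6 Proof of the Lower Bounds in Theorems 5 and 6

The states are the two-element subsets of $[q]$, the elements of $[q]$, and the goal $t_\star$. Let $Q_0$ be uniform on the $q^2$ steps of the forms $\{i,j\}\to i$ and $i\to t_\star$. For $\theta\in[q]$, the rule set $h_\theta$ contains all of these except $\theta\to t_\star$. The task $\mathcal D_\theta$ starts at a uniform pair containing $\theta$.

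Routing through the other member of the pair uses each step with probability at most $1/(q-1)$. Given the pair, either member is equally likely to be $\theta$. This is therefore a $(q^{-2},2q,\infty)$-gadget.

In Lemma 11, identify the goals of all copies and use $(t_\star,t_\star)$ as the trivial problem. No valid step leaves the goal, so the proof is unchanged.

For Theorem 5, take $\nu=0$, $M=\lfloor d/\ln(3N)\rfloor$ and $q=\lceil\sqrt{8N/M}\,\rceil$. Then $3\le q\le3N$, so $M\ln q\le d$. Also $\mu=1$, and
$$
\omega=\min\left\{1,\frac K{2q}\right\}\ge c\min\left\{1,\ K\sqrt{\frac d{N\ln(3N)}}\right\}.
$$

For Theorem 6, take $q=2$ and $M=\lfloor d/\ln2\rfloor$. The task no longer depends on the parameters, so revealing it gives the learner no information. Lemma 11 applies with $\omega\ge c\min\{1,K(\nu+d/N)\}$. ∎
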